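# Deep Neural Networks of Arbitrary Width Achieve Feature Learning Consistency under a Sharp Dimension Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvectors of the matrices $W_l^\top W_l$ of a trained deep neural network (DNN) are commonly read as the features it has learned. *For which architectures can they be estimated consistently from $n$ observations?* Kim, Sun and Liang (2026) established consistency when the input dimension $p$, the output dimension $q$ and the number of hidden neurons are all $o(n)$. We show that, for weights of bounded Euclidean norm, the sharp condition is $p=o(n)$ and $pq=o(n^2)$, with no restriction on width or depth. Maximum likelihood suffices when $q=o(n)$, a noise-corrected loss covers the whole range, and no estimator succeeds outside it. We then drop the assumptions of identifiability, of an eigengap, and that the target is a network. For compositional functions of a few linear features, a deep network with smooth activation and weight decay recovers these features in its first layer at the minimax rate $\sqrt{p/n}+\sqrt{pq}/n$, however wide it is. With slightly randomized weight decay, the eigenvalues of all hidden layers are also consistent.

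## 1 Introduction

Much of the success of DNNs is attributed to their ability to find useful representations of the data. Radhakrishnan et al. (2024) made this idea concrete by defining the *neural features* of layer $l$ as the eigenvectors of $A_l=W_l^\top W_l$, where $W_l$ is the weight matrix of the layer. These features are statistics of a finite sample, so one should know when they converge to their population counterparts.

Kim et al. (2026) gave an answer for *sublinear* DNNs. With hidden widths $d_1,\dots,d_h$, and writing $a_n\prec b_n$ for $a_n/b_n\to0$, these are the networks with
$$p\prec n,\qquad q\prec n,\qquad \sum_{l=1}^h d_l\prec n. \tag{1}$$
Their Theorem 1 gives consistency of the eigenvalues and leading eigenspaces of every $A_l$, first for an imputation algorithm (IRO) and then for the maximum likelihood estimator (MLE). It assumes a bounded parameter space, regular preactivations, a contractive IRO map, a well-separated population optimum and an eigengap. They leave a full characterization open.

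We replace (1) by
$$\epsilon_n:=\sqrt{\frac pn}+\frac{\sqrt{pq}}{n}\to0,\qquad\text{that is,}\qquad p\prec n\ \text{ and }\ pq\prec n^2. \tag{2}$$
There are three results.

* **Sufficiency (Theorem 1).** Under (2), features can be learned consistently at every layer, for any widths and depth. The preactivation and contraction assumptions are removed, and the separation assumption is weakened. The output dimension may be almost quadratic in $n$.
* **No identifiability (Theorem 2).** With weight decay, an eigengap in the first layer is a conclusion of the theorem, and for smooth activations the leading eigenspace converges at rate $\epsilon_n$. The target need not be a network. A randomized penalty gives eigenvalue consistency at all hidden layers.
* **Necessity (Theorem 3).** No estimator has error of smaller order than $\min(1,\epsilon_n)$.

Our results apply to any parameter with a nearly optimal training objective, whichever algorithm produced it. We make no claim about the cost of finding one. We do not analyze IRO, whose unpenalized regressions have no unique solution once a layer has more than $n$ neurons.

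**Related Works.** Width-free complexity bounds for norm-bounded networks are due to Neyshabur et al. (2015) and Golowich et al. (2018). Lemma A2 adapts their layer-by-layer argument to unrestricted biases, and Theorem 1(i) is largely an application of it. For a low-rank matrix observed in noise, Cai and Zhang (2018) showed that one singular subspace can be estimable when the other is not. Their rate has the form of $\epsilon_n$, and our use of a Gram matrix and of a Gaussian prior follows this linear model. Identifiability and stability for a *fixed* tanh architecture are studied by Vlačić and Bölcskei (2021) and Grohs and Trödler (2026).

Another line of work concerns multi-index models. Mousavi-Hosseini et al. (2023) show that SGD with sufficiently large weight decay drives the first layer of a two-layer network toward the index space. Zhang et al. (2025) and Defilippis et al. (2026) obtain sharp or nearly sharp guarantees for particular two-layer training schemes. For deep networks, Xu and Yu (2025) prove consistency without a rate, when $p$ is fixed and the first layer is constrained to have the true rank. Theorem 2 needs no rank constraint, lets $p$, $q$ and the widths grow, and attains the optimal rate. Its proof freezes the irrelevant inputs, a device used in another form by Dinh and Ho (2020). Making an optimum unique by a linear perturbation goes back to Stegall (1978) and Mulmuley et al. (1987).

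## 2 DNN and Its Pairwise Surrogate

Consider a DNN with $h$ hidden layers and parameter $\theta=(W_l,b_l)_{l\le h+1}$:
$$z_1(x)=b_1+W_1x,\qquad z_l(x)=b_l+W_l\Psi(z_{l-1}(x)),\qquad f_\theta=z_{h+1}:\mathbb R^p\to\mathbb R^q .$$
We observe $n$ independent copies of $(X,Y)$, where
$$Y=f^*(X)+\zeta+e .$$
Here $e\sim N(0,\sigma^2I_q)$ is independent of $(X,\zeta)$, the constant $\sigma>0$ is unknown, and $\mathbb E|\zeta|^2\to0$. The term $\zeta$ can absorb an approximation error, or the vanishing hidden-layer noise in the model of Kim et al. (2026). A translation of $X$ changes only $b_1$, so we take $\mathbb EX=0$.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $P$ for the law of $X$, and $P_n$ for the empirical law. Put $\|g\|^2=P|g|^2$ and $\|g\|_n^2=P_n|g|^2$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. The architecture, $P$ and $f^*$ may change with $n$. Constants, including those implicit in $O_p$, do not depend on $n$, $p$, $q$ or the widths.

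**Assumption 1.** (i) $\Psi$ is Lipschitz and $\Psi'$ has bounded variation, with $\sup|\Psi'|+\mathrm{TV}(\Psi')\le\Lambda$. (ii) One of the following holds.

* (D1) $\mathbb E\exp(\langle u,X\rangle^2/K^2)\le2$ for all unit vectors $u$.
* (D2) $X$ lies in a cube of side one, $\|\mathrm{Cov}(X)\|_{\rm op}\le K^2$, and $p\log^3n\prec n$.

Part (i) covers tanh, sigmoid and ReLU. Case (D1) covers Gaussian inputs with bounded covariance, and independent bounded coordinates. Case (D2) is the design of Kim et al. (2026), with a logarithmic margin in $p$ and no lower bound on the covariance.

Write the $n\times q$ response matrix as $\mathbf Y=\mathbf S+\mathbf N$, where $\mathbf N$ has rows $e_i$. Let $\mathbf F_\theta$ have rows $f_\theta(X_i)$. The MLE minimizes
$$L_n(\theta)=n^{-1}\|\mathbf Y-\mathbf F_\theta\|_F^2 .$$
Rotating the output of a network changes none of the $A_l$. It is therefore enough to fit inner products of responses, after removing the contribution of the noise to the diagonal:
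$$U_n(\theta)=n^{-2}\|\hat{\mathbf K}-\mathbf F_\theta\mathbf F_\theta^\top\|_F^2,\qquad \hat{\mathbf K}=\mathbf Y\mathbf Y^\top-\hat\tau I_n,\qquad \hat\tau=\frac1n\sum_i|Y_i|^2 .$$

For $T\subset\mathbb R^n$, let $\mathrm{rad}(T)=\sup_{t\in T}|t|$ and $\gamma(T)=\mathbb E\sup_{t\in T}|\langle g,t\rangle|$, where $g\sim N(0,I_n)$. Call a set determined by $X_1,\dots,X_n$ *small* if $\mathrm{rad}(T)=O_p(1)$ and $\gamma(T)=O_p(\sqrt p)$. We will see that normalized hidden neurons generate a small set at any width.

**Lemma 1.** *If $p\le n$, $\|\mathbf S\|_F=O_p(\sqrt n)$ and $T$ is small, then*
$$\sup_{t\in T}\frac{|\mathbf N^\top t|}{\sqrt n}=O_p\Big(\sqrt{\frac{p+q}n}\Big),\qquad \sup_{t,t'\in T}\frac{|t^\top(\hat{\mathbf K}-\mathbf S\mathbf S^\top)t'|}{n}=O_p(\epsilon_n).$$

The first bound governs $L_n$ and the second governs $U_n$. All proofs are in the Appendix.

## 3 Feature Learning Consistency in Wide DNNs

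### 3.1 Feature Learning Consistency

Let $r$ be a constant, and let $\Theta$ be any set of parameters on which $\sum_{l\le h+1}\|W_l\|_F^2\le r^2$. The biases need not be bounded. This includes the parameter space of Kim et al. (2026), whose radius we read, as their proof does, as independent of $n$.

In this subsection $f^*=f_{\theta^*}$ for some $\theta^*\in\Theta$. Let $\Theta^*\subset\Theta$ be the class of $\theta^*$ under loss-invariant transformations. Let $\mathcal I\subset\{1,\dots,h+1\}$ be the layers of interest, possibly all of them.

**Assumption 2 (Feature identifiability).** For each $\varepsilon>0$ there is $\delta>0$, independent of $n$, such that every $\theta\in\Theta$ with $\|f_\theta-f^*\|\le\delta$ satisfies
$$\inf_{\theta'\in\Theta^*}\max_{l\in\mathcal I}\|A_l(\theta)-A_l(\theta')\|_{\rm op}\le\varepsilon .$$

Assumption 4 of Kim et al. (2026) implies this for all layers, because $\|A_l-A_l'\|_{\rm op}\le2r\|W_l-W_l'\|_{\rm op}$. Assumption 2 does not ask that the weights be identifiable, and it can hold uniformly in the width. For example, let $X\sim N(0,I_p)$ and $f_\theta(x)=a\sum_j|w_j|\langle w_j,x\rangle_+$ with $|a|=1$. Then $A_1=\sqrt{2\pi}\,\mathbb E[|f_\theta(X)|(XX^\top-I)]$, so $\|A_1-A_1^*\|_{\rm op}\le2\sqrt\pi\|f_\theta-f^*\|$.

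**Theorem 1 (Consistency at arbitrary width and depth).** *Suppose Assumptions 1 and 2 hold, and let $h,d_1,\dots,d_h$ be arbitrary. Let $\hat\theta\in\Theta$, and assume one of the following.*

*(i) $p+q\prec n$ and $L_n(\hat\theta)\le L_n(\theta^*)+o_p(1)$.*

*(ii) Condition (2) holds and $U_n(\hat\theta)\le U_n(\theta^*)+o_p(1)$. In addition, $|f_\theta(0)|\le r$ on $\Theta$, and $\Theta$ is closed under orthogonal transformations of the output.*

*Then there is a representative in $\Theta^*$, with feature matrices $A_l^*$, such that*
$$\max_{l\in\mathcal I}\max_j|\lambda_j(\hat A_l)-\lambda_j(A_l^*)|\le\max_{l\in\mathcal I}\|\hat A_l-A_l^*\|_{\rm op}\stackrel p\to0 .$$
*If $l\in\mathcal I$ and $\lambda_m(A_l^*)-\lambda_{m+1}(A_l^*)$ is bounded away from zero, the projector onto the top $m$ eigenvectors is consistent in operator norm. An eigenvector whose eigenvalue is separated from all the others is consistent up to sign.*

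*Moreover, even without Assumption 2, $\|f_{\hat\theta}-f^*\|\stackrel p\to0$ in case (i). In case (ii) this holds up to an orthogonal transformation of the output.*

Case (i) removes the third constraint in (1) for the MLE itself. It also gives prediction consistency without the forward-stability condition in Theorem 2 of Kim et al. (2026). Case (ii) then relaxes the second constraint. For fixed $p$ it allows any $q\prec n^2$.

### 3.2 Learning Compositional Functions without Identifiability

Assumption 2 is hard to verify for deep networks. We now drop it, and we no longer require $f^*$ to be a network. Some regularization is needed, since a neuron with zero outgoing weights can add a rank-one term to $A_1$ without changing the fit.

Call $\theta$ *admissible* if $\sum_{l\le h}\|W_l\|_F^2\le r^2$. The biases and the output layer are unrestricted. For coefficients $\omega_{l,j}\in[1,2]$, put
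$$\mathrm{Pen}(\theta)=\sum_{l\le h}\sum_j\omega_{l,j}\lambda_j(A_l)+\|W_{h+1}\|_F^2 .$$
The choice $\omega_{l,j}\equiv1$ is ordinary weight decay. Let $\hat\Gamma$ be the covariance matrix of $\Psi(z_h(X))$ under $P_n$. For a constant $\mu>0$, the sample and population criteria are
$$J_n(\theta)=L_n(\theta)+\mu\,\mathrm{Pen}(\theta)+\frac{\hat\tau}n\,\mathrm{tr}\{\hat\Gamma(\hat\Gamma+\mu I)^{-1}\},\qquad J(\theta)=\|f_\theta-f^*\|^2+\mu\,\mathrm{Pen}(\theta). \tag{3}$$
The trace is the number of effective degrees of freedom of the ridge regression in the output layer. Its effect is to replace $\mathbf Y\mathbf Y^\top$ by $\hat{\mathbf K}$. Infima below are over admissible parameters.

**Assumption 3.** There are an orthogonal projector $\Pi$ of rank $k\ge1$ and a constant $\beta>0$ such that:

(i) $f^*(x)=f^*(\Pi x)$, and $\Pi X$ is independent of $(I-\Pi)X$;

(ii) $\mathbb E|f^*(X)-F(X-uu^\top X)|^2\ge\beta$ for every measurable $F$ and every unit vector $u$ in the range of $\Pi$;

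(iii) some admissible $\theta$ satisfies $\|f_\theta-f^*\|^2+2\mu\sum_{l\le h+1}\|W_l\|_F^2\le\beta/4$.

Part (ii) says that no direction in the range of $\Pi$ is redundant. Part (iii) asks only for approximation to a constant accuracy. The estimator does not use $k$.

**Remark 1 (Compositional targets).** Let $X\sim N(0,I_p)$ and $f^*(x)=Og(U^\top x)$, where $O$ and $U$ have orthonormal columns. Let $g$ be any fixed nonconstant Lipschitz map on $\mathbb R^k$, such as a hierarchical composition of Lipschitz modules, with $k$ minimal. Then (i) holds with $\Pi=UU^\top$.

In the direction $Uu$, the smallest error in (ii) is $\frac12\mathbb E|g(Z)-g(Z+uu^\top(Z'-Z))|^2$, where $Z,Z'$ are independent $N(0,I_k)$. This is continuous in $u$ and positive on the unit sphere, so (ii) holds.

One-hidden-layer tanh, sigmoid and ReLU networks are dense in $L^2$ (Hornik, 1991), and further layers can approximate the identity. Hence (iii) holds once the widths, $r$ and $1/\mu$ exceed constants depending only on $g$, $\Psi$ and $h$.

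**Theorem 2 (Feature learning without identifiability).** *Suppose Assumption 1 holds with (D1), condition (2) holds, $\zeta=0$, and $\mathbb E\exp(|f^*(X)|^2/K^2)\le2$. Let $h$ be fixed and the widths arbitrary. Let $\hat\theta$ be admissible with $J_n(\hat\theta)\le\inf J_n+\eta_n$, where $\eta_n=o_p(1)$.*

*(i) Under Assumption 3, let $\hat\Pi$ project onto the top $k$ eigenvectors of $\hat A_1$. There is a constant $c>0$ such that*
$$\mathbb P\{\lambda_k(\hat A_1)\ge c\}\to1,\qquad \sum_{j>k}\lambda_j(\hat A_1)\stackrel p\to0,\qquad \|\hat\Pi-\Pi\|_F\stackrel p\to0 .$$

*(ii) If in addition $\Psi'$ satisfies Assumption 1(i), as it does for tanh and sigmoid, and $\eta_n=O_p(\epsilon_n^2)$, then*
$$\sum_{j>k}\lambda_j(\hat A_1)=O_p(\epsilon_n^2),\qquad \|\hat\Pi-\Pi\|_F=O_p(\epsilon_n).$$

*(iii) Without Assumption 3, draw the $\omega_{l,j}$ uniformly from $[1,\omega_0]$, independently of each other and of the data, where $\omega_0\in(1,2]$ is any constant. If $\theta^\dagger$ is admissible and $J(\theta^\dagger)\le\inf J+o(1)$, then*
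$$\max_{l\le h}\max_j|\lambda_j(\hat A_l)-\lambda_j(A_l^\dagger)|\stackrel p\to0 .$$

Because $\mu$ is fixed, the fitted function is biased. The bias does not push the first layer out of the range of $\Pi$, which is why the rate is parametric even for a nonparametric target. In part (iii), the random coefficients select one spectrum among those of competing representations. The selected spectrum may depend on these coefficients, but it does not depend on the sample.

**Remark 2 (Plain weight decay).** Omitting the trace term in (3) amounts to taking $\hat\tau=0$, which adds $O_p(q/n)$ to the second bound of Lemma 1. The term can thus be omitted in (i) and (iii) if $q\prec n$, and in (ii) if $q^2=O(np)$. For a scalar output, least squares with ordinary weight decay attains the rate $\sqrt{p/n}$.

### 3.3 Optimality of the Dimension Condition

Let $\Psi$ be tanh, sigmoid or ReLU. Fix $h$, and let $\varphi$ be the $h$-fold iterate of $\Psi-\Psi(0)$. Let $\Theta_0$ consist of the networks
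$$f(x)=a\,\varphi(\langle v,x\rangle),\qquad |v|=1,\quad \tfrac1{16}\le|a|\le4,$$
realized by a chain of single neurons joined by unit weights, with all other weights zero. Here $A_1=vv^\top$ has eigengap one.

**Theorem 3 (Lower bound).** *Let $p\ge2$ and $\zeta=0$, and let $X$ be standard normal or uniform on the centered unit cube. Then $\Theta_0$ satisfies Assumption 2 at all layers, uniformly in $\theta^*$. There is $c>0$ such that every estimator $\hat A$ satisfies*
$$\sup_{\theta^*\in\Theta_0}\mathbb P\big\{\|\hat A-A_1^*\|_{\rm op}\ge c\min(1,\epsilon_n)\big\}\ge\tfrac13 .$$

The set $\Theta_0$ meets the requirements on $\Theta$ in Theorem 1(ii), so condition (2) cannot be weakened. For Gaussian inputs these targets also satisfy Assumption 3, with $\Pi=A_1^*$, $r^2\ge h$ and $\mu$ small. Hence the rate in Theorem 2(ii) is minimax optimal.

**Remark 3 (The MLE needs $q\prec n$).** Take tanh, $p=1$ and $|a|=1$, and let $\phi=(\varphi(X_i))_{i\le n}$. Up to sign, the MLE of $a$ over $\Theta_0$ is the point of the annulus nearest to $a+\mathbf N^\top\phi/|\phi|^2$. If $q\ge cn$, then $|\phi|^2\le n$ gives $|\hat a|^2\ge\min(16,1+c\sigma^2)-o_p(1)$. So the top eigenvalue of $\hat A_{h+1}$ is inconsistent, and a change of estimator is needed to reach (2).

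## 4 Conclusion

For networks of bounded Euclidean norm, feature learning consistency depends on the input and output dimensions through (2) and does not depend on the number of hidden neurons. Weight decay yields the first-layer feature space at the optimal rate without an identifiability assumption.

Three questions remain. Consistency of eigenvectors beyond the first layer still rests on Assumption 2. For ReLU we prove consistency under the sharp condition, but not the optimal rate. The sharp condition for a radius $r$ that grows with $n$ is not determined here.

## References

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 60–89.

Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846.

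Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*.

Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.

Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 251–257.

Kim, S., Sun, Y. and Liang, F. (2026). Sublinearly structured deep neural networks achieve feature learning consistency for compositional functions. arXiv:2606.23477.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I. and Erdogdu, M. A. (2023). Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*.

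Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7, 105–113.

Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.

Radhakrishnan, A., Beaglehole, D., Pandit, P. and Belkin, M. (2024). Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science* 383, 1461–1467.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*. Full version: arXiv:1009.3896.

Stegall, C. (1978). Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* 236, 171–176.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Adv. Math.* 376, 107485.

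Xu, S. and Yu, Z. (2025). Neural networks perform sufficient dimension reduction. *AAAI*. arXiv:2412.19033.

Zhang, B., Wang, Z., Fu, H. and Lee, J. D. (2025). Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

# APPENDIX

## A Theoretical Proofs

### A.1 Useful Lemmas

We use three standard facts (Vershynin, 2018, Theorems 7.2.11, 9.1.1 and 8.7.1). Here $\mathbf G$ is a $q\times n$ standard Gaussian matrix, $T\subset\mathbb R^n$ and $T'\subset\mathbb R^q$.

* **(F1) Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(G_s-G_t)^2\le\mathbb E(G'_s-G'_t)^2$ for all $s,t$, then $\mathbb E\sup G_t\le\mathbb E\sup G'_t$.
* **(F2) Matrix deviation.** $\mathbb E\sup_{t\in T}\big||\mathbf Gt|-\sqrt q|t|\big|\le C\gamma(T)$.
* **(F3) Chevet.** $\mathbb E\sup_{t\in T,y\in T'}\langle\mathbf Gt,y\rangle\le C\{\gamma(T)\mathrm{rad}(T')+\gamma(T')\mathrm{rad}(T)\}$.

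Write $\bar x=(1,x)$, and let $g_i$ be independent standard normal variables. A class $\mathcal F$ of real functions has *complexity at most $B$* if $|f(x)|\le B|\bar x|$ for all $f\in\mathcal F$ and, for any finite collection of points $x_i$ and numbers $\alpha_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ig_i\alpha_if(x_i)\Big|\le B\Big(\sum_i\alpha_i^2|\bar x_i|^2\Big)^{1/2}.$$
Complexity is subadditive under sums and unions, and it is unchanged by taking absolutely convex hulls. Composition with an $L$-Lipschitz function vanishing at zero multiplies it by at most $2L$, by (F1) applied to $\mathcal F\cup\{0\}$.

Call a class *tame* if both its complexity and the supremum norms of its members are bounded by a constant. Products of two tame classes are tame, because $4ff'=(f+f')^2-(f-f')^2$.

**Lemma A1.** *Let $\mathcal F=-\mathcal F$ have complexity at most $1$, and let $\chi$ satisfy Assumption 1(i). Then the class*
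$$\chi[\mathcal F]=\{s^{-1}(\chi(c+sf)-\chi(c)):c\in\mathbb R,\ s>0,\ f\in\mathcal F\}$$
*has complexity at most $7\Lambda$.*

*Proof.* The function $\psi(u)=s^{-1}(\chi(c+su)-\chi(c))$ satisfies $|\psi(u)|\le\Lambda|u|$ and
$$\psi(u)=\psi'(0+)u+\int_{(0,\infty)}(u-t)_+\,d\psi'(t)+\int_{(-\infty,0]}(t-u)_+\,d\psi'(t).$$
The coefficients have total mass at most $\Lambda$. It therefore suffices to show that $\{(f-t)_+:f\in\mathcal F,\ t\ge0\}$ has complexity at most $6$.

Since $f\le|\bar x|$, we have $(f-t)_+=(f-\min(t,|\bar x|))_+$. Order the points by increasing $|\bar x_i|$. The multipliers $\min(t/|\bar x_i|,1)$ then decrease and lie in $[0,1]$, so summation by parts gives
$$\sup_{t\ge0}\Big|\sum_ig_i\alpha_i\min(t,|\bar x_i|)\Big|\le\max_m\Big|\sum_{i\le m}g_i\alpha_i|\bar x_i|\Big| .$$
By Doob's inequality, $\{\min(t,|\bar x|):t\ge0\}$ has complexity at most $2$. Taking positive parts gives the bound $2(1+2)=6$. ∎

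Put $v_0(x)=x$ and $v_l(x)=\Psi(z_l(x))-\Psi(z_l(0))$, so that $z_l=z_l(0)+W_lv_{l-1}$. Let $w_{l,j}$ be row $j$ of $W_l$.

Define $\mathcal L_0=\{\langle u,x\rangle:|u|\le1\}$, and let $\mathcal L_l$ be the absolutely convex hull of $(7\Lambda)^{-1}\Psi[\mathcal L_{l-1}]$. Let $\mathcal L$ be the absolutely convex hull of $\mathcal L_h\cup\{1\}$.

**Lemma A2.** *Each $\mathcal L_l$ has complexity at most $1$, and $\mathcal L$ has complexity at most $2$. For every measure $\nu$ and $s\ge1$,*
$$\sup_{\psi\in\mathcal L}\|\psi\|_{L^s(\nu)}\le\sup_{|u|=1}\|\langle u,\bar x\rangle\|_{L^s(\nu)}. \tag{A1}$$
*For admissible $\theta$ and $1\le l\le h$, we have $v_{l,j}\in\rho_{l,j}\mathcal L_l$ for a vector $\rho_l$ with $|\rho_l|\le B_0:=e^{10\Lambda^2r^2}$.*

*Proof.* The complexity bounds follow from Lemma A1 by induction. Each generator of $\mathcal L_l$ is pointwise dominated in absolute value by a member of $\mathcal L_{l-1}$, which gives (A1).

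Set $|\rho_0|=1$. By induction and the Cauchy–Schwarz inequality, $\langle w_{l,j},v_{l-1}\rangle\in|w_{l,j}||\rho_{l-1}|\mathcal L_{l-1}$. So we may take $\rho_{l,j}=7\Lambda|w_{l,j}||\rho_{l-1}|$. By the arithmetic–geometric mean inequality,
$$|\rho_l|=(7\Lambda)^l\prod_{m\le l}\|W_m\|_F\le(49\Lambda^2r^2/l)^{l/2}\le e^{49\Lambda^2r^2/(2e)}\le B_0 .\qquad∎$$

**Lemma A3.** *Assume (D1) and $p\le n$, and let $\mathcal T$ be tame. Let $\xi_1,\dots,\xi_N$ be random vectors of any dimension, sampled jointly with $X$, with $\mathbb E e^{|\xi_m|/C}\le2$ and $\log N\le Cp$. Then, with $P$ and $P_n$ denoting the joint laws,*
$$\mathbb E\max_{m\le N}\sup_{\phi\in\mathcal T}|(P_n-P)\phi\,\xi_m|\le C'\sqrt{p/n}.$$

*Proof.* Fix one vector $\xi$, with sample values $\xi^{(i)}$, and let $Z=n\sup_\phi|(P_n-P)\phi\xi|$. Symmetrization gives
$$\mathbb EZ\le C\,\mathbb E\sup_{\phi\in\mathcal T,|y|\le1}\sum_ig_i\phi(X_i)\langle y,\xi^{(i)}\rangle .$$
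We have $|\phi\langle y,\xi\rangle-\phi'\langle y',\xi\rangle|\le|\xi||\phi-\phi'|+C|\langle y-y',\xi\rangle|$. By (F1), applied conditionally on the sample,
$$\mathbb EZ\le C\,\mathbb E\sup_\phi\Big|\sum_ig_i|\xi^{(i)}|\phi(X_i)\Big|+C\,\mathbb E\Big|\sum_ig_i\xi^{(i)}\Big|\le C\big(n\,\mathbb E|\xi|^2|\bar X|^2\big)^{1/2}\le C\sqrt{np}.$$
The last step uses the Cauchy–Schwarz inequality and $\mathbb E|\bar X|^4\le Cp^2$.

The $i$th difference of the Doob martingale of $Z$ is bounded by $C(|\xi^{(i)}|+\mathbb E|\xi|)$, so it is conditionally centered and subexponential. Hence $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{Cns^2}$ for $0<s\le c$. It follows that $\mathbb E\max_m(Z_m-\mathbb EZ_m)\le s^{-1}\log N+Cns$. Take $s=c\sqrt{p/n}$. ∎

For a function $\psi$, write $\boldsymbol\psi=(\psi(X_i))_{i\le n}$. Define
$$T(\mathcal F)=\{\boldsymbol\psi/\sqrt n:\psi\in\mathcal F\},\qquad \kappa_n=\sup_{|u|=1}\|\langle u,\bar x\rangle\|_n,$$
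$$\Delta(\mathcal F)=\sup_{\psi,\psi'\in\mathcal F}|(P_n-P)\psi\psi'|,\qquad \Delta^*(\mathcal F)=\sup_{\psi\in\mathcal F}|(P_n-P)f^*\psi| .$$

**Lemma A4.** *Suppose Assumption 1 holds and $p\prec n$.*

*(a) $\kappa_n=O_p(1)$, and $T(\mathcal L)$ is small.*

*(b) Under (D1), $\Delta(\mathcal L)=o_p(1)$. If also $\mathbb E\exp(|f^*(X)|^2/K^2)\le2$, then $\Delta^*(\mathcal L)=o_p(1)$.*

*(c) There is $t_n=o_p(1)$ such that every finite sum $g=\sum_ja_j\psi_j$, with $\psi_j\in\mathcal L$ and $a_j$ in any Hilbert space, satisfies*
$$\|g\|^2\le2\|g\|_n^2+t_n\Big(\sum_j|a_j|\Big)^2 .$$

*Proof.* (a) Let $\bar{\mathbf X}_I$ have rows $\bar X_i$, $i\in I$. Under (D1), the net argument of Vershynin (2018, Theorem 4.4.5) gives, for each fixed $I$,
$$\mathbb P\{\|\bar{\mathbf X}_I\|_{\rm op}>C(\sqrt{|I|}+\sqrt p+s)\}\le2e^{-s^2}. \tag{A2}$$
Thus $\kappa_n\le C_1$ with probability tending to one. Under (D2), the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\mathbb P\{\kappa_n^2>2\max(1,K^2)\}\le(p+1)e^{-cn/p}\to0$. By Lemma A2, $T(\mathcal L)$ has radius at most $\kappa_n$, and $\gamma(T(\mathcal L))\le2(P_n|\bar x|^2)^{1/2}=O_p(\sqrt p)$.

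(b) Let $\psi^t$ be $\psi$ clipped to $[-t,t]$, with $t>C_1$ fixed. The clipped functions and their products form tame classes. Lemma A3, with $\xi=1$ and $\xi=f^*(X)$, proves both claims for the clipped class.

By (A1) with $s=4$, $\|\psi-\psi^t\|^2\le C/t^2$. When $\kappa_n\le C_1$, the set $I=\{i:|\psi(X_i)|>t\}$ has at most $\alpha n$ elements, where $\alpha=C_1^2/t^2$. Applying (A1) to the counting measure on these points gives $\|\psi-\psi^t\|_n^2\le\|\bar{\mathbf X}_I\|_{\rm op}^2/n$. There are at most $(e/\alpha)^{\alpha n}$ possible sets $I$. By (A2) and a union bound, with probability tending to one,
$$\sup_{\psi\in\mathcal L}\|\psi-\psi^t\|_n^2\le C\{p/n+\alpha\log(e/\alpha)\}.$$
Bound the effect of clipping by the Cauchy–Schwarz inequality, then let $n\to\infty$ and $t\to\infty$ in that order.

(c) Let $t_n=\sup_{\psi\in\mathcal L}(\|\psi\|^2-2\|\psi\|_n^2)\ge0$. Under (D1), $t_n\le\Delta(\mathcal L)$. Under (D2), use Theorem 1 of Srebro et al. (2010) with the squared loss. For a class bounded by $B$ with worst-case Rademacher complexity $\mathcal R_n$, it gives, with probability at least $1-1/n$,
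$$t_n\le C(\mathcal R_n^2\log^3n+B^2n^{-1}\log n).$$
On the cube, Lemma A2 gives $B^2\le Cp$ and $\mathcal R_n^2\le Cp/n$, so again $t_n=o_p(1)$.

In an orthonormal basis, coordinate $m$ of $g$ belongs to $s_m\mathcal L$, where $s_m=\sum_j|a_{jm}|$. By Minkowski's inequality, $\sum_ms_m^2\le(\sum_j|a_j|)^2$. Summing the scalar inequalities over $m$ proves the claim. ∎

**Lemma A5.** *Under the conditions of Theorem 2(ii), there is a class $\mathcal D\ni1$, bounded in $L^2(P)$, with the following properties.*

*(a) $T(\mathcal D)$ is small, and $\Delta(\mathcal D)+\Delta^*(\mathcal D)=O_p(\sqrt{p/n})$.*

*(b) Let $\theta$ be admissible, and let $\dot v_l$ be the derivative of $\Psi(z_l)$ in a direction $(\dot b_1,\dot W_1)$ of unit Frobenius norm. Then $v_{h,j}\in\rho_j\mathcal D$ and $\dot v_{h,j}\in\dot\rho_j\mathcal D$, where $|\rho|+|\dot\rho|\le C$.*

*Proof.* Let $\mathcal T_0$ consist of the constant $1$ and the functions
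$$\Psi'(c+sf),\qquad c\in\mathbb R,\quad 0\le s\le rB_0,\quad f\in\mathcal L_0\cup\dots\cup\mathcal L_{h-1}.$$
It is tame by Lemma A1 with $\chi=\Psi'$. So is the class $\mathcal T$ of products of $h$ members of $\mathcal T_0$. Let $\mathcal D$ consist of all signed mixtures, of total mass at most one, of the functions $\phi(x)\langle u,\bar x\rangle$ with $\phi\in\mathcal T$ and $|u|=1$. Its members satisfy $\|\psi\|\le C$ and $\|\psi\|_n\le C\kappa_n$.

(a) It suffices to take the suprema over the generators. At the cost of a factor $2$, the unit vectors may be restricted to a $1/4$-net of size at most $9^{p+1}$. Apply Lemma A3 to $\mathcal T\cdot\mathcal T$ with $\xi=\langle u,\bar X\rangle\langle u',\bar X\rangle$, and to $\mathcal T$ with $\xi=f^*(X)\langle u,\bar X\rangle$. This bounds $\Delta$ and $\Delta^*$. Taking $\xi=g\langle u,\bar X\rangle$, with $g$ an independent standard normal variable, gives $\mathbb E\gamma(T(\mathcal D))\le C\sqrt p$.

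(b) We have $\dot v_{1,j}=\Psi'(z_{1,j})\langle(\dot b_{1,j},\dot w_{1,j}),\bar x\rangle$, and
$$v_{l,j}=\langle w_{l,j},v_{l-1}\rangle\int_0^1\Psi'\big(z_{l,j}(0)+t\langle w_{l,j},v_{l-1}\rangle\big)dt\quad(l\ge1),\qquad \dot v_{l,j}=\Psi'(z_{l,j})\langle w_{l,j},\dot v_{l-1}\rangle\quad(l\ge2).$$
By the proof of Lemma A2, every factor $\Psi'(\cdot)$ here lies in $\mathcal T_0$. The first layer thus gives mixtures with one such factor and masses $|w_{1,j}|$ and $|(\dot b_{1,j},\dot w_{1,j})|$. Each further layer adds one factor. By the Cauchy–Schwarz inequality, it multiplies the Euclidean norm of the vector of masses by at most $\|W_l\|_F$. Hence $|\rho|\le r^h$ and $|\dot\rho|\le r^{h-1}$. ∎

### A.2 Proof of Lemma 1

Condition on $(X_i,\zeta_i)_{i\le n}$. Apply (F2) to $\tilde T=T\cup(T+T)\cup(T-T)$ to obtain
$$Z:=\sup_{t\in\tilde T}\big||\mathbf N^\top t|-\sigma\sqrt q|t|\big|=O_p(\sqrt p).$$
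This gives the first claim. For the second, write
$$\hat{\mathbf K}-\mathbf S\mathbf S^\top=(\mathbf N\mathbf N^\top-q\sigma^2I)+(\mathbf S\mathbf N^\top+\mathbf N\mathbf S^\top)+(q\sigma^2-\hat\tau)I .$$

On $\tilde T$ we have $\big||\mathbf N^\top t|^2-q\sigma^2|t|^2\big|\le Z^2+2\sigma\sqrt q|t|Z$. By polarization, the first term contributes $O_p(p+\sqrt{pq})$ uniformly on $T\times T$.

The ellipsoid $T'=\{\mathbf S^\top y:|y|\le1\}$ has both $\mathrm{rad}(T')$ and $\gamma(T')$ at most $\|\mathbf S\|_F$. By (F3), the second term contributes $O_p(\sqrt{np})$.

Finally, $n\hat\tau=\|\mathbf S\|_F^2+2\langle\mathbf S,\mathbf N\rangle+\|\mathbf N\|_F^2$, so Chebyshev's inequality gives $\hat\tau-q\sigma^2=O_p(1+\sqrt{q/n})$. After division by $n$, each of the three contributions is $O_p(\epsilon_n)$. ∎

### A.3 Proof of Theorem 1

By Lemma A2 and the Cauchy–Schwarz inequality, every $\theta\in\Theta$ has a representation
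$$f_\theta=f_\theta(0)+\sum_ja_j\psi_j,\qquad \psi_j\in\mathcal L,\quad a_j\in\mathbb R^q,\quad \sum_j|a_j|\le rB_0. \tag{A3}$$

**Case (i).** Let $g=f_{\hat\theta}-f^*$. By (A1) and (A3), $|g(0)|\le\|g\|_n+2rB_0\kappa_n$. The hypothesis on $L_n$ gives
$$\|g\|_n^2\le\frac2n\sum_i\langle e_i+\zeta_i,g(X_i)\rangle+o_p(1).$$
The terms in $\zeta_i$ contribute $o_p(1)\|g\|_n$. Since $1\in\mathcal L$, the terms in $e_i$ contribute at most
$$2(|g(0)|+2rB_0)\sup_{t\in T(\mathcal L)}|\mathbf N^\top t|/\sqrt n .$$
The supremum is $o_p(1)$ by the first bound of Lemma 1, which does not involve $\mathbf S$. Thus $\|g\|_n^2\le o_p(1)(1+\|g\|_n)$. It follows that $\|g\|_n=o_p(1)$ and $|g(0)|=O_p(1)$. Lemma A4(c) now gives $\|g\|=o_p(1)$.

**Case (ii).** The constant in (A3) can now be absorbed into the sum. In particular $\|f^*\|_n=O_p(1)$ and $\|\mathbf S\|_F=O_p(\sqrt n)$. Also
$$D(x,x'):=\langle f_{\hat\theta}(x),f_{\hat\theta}(x')\rangle-\langle f^*(x),f^*(x')\rangle=\sum_js_j\psi_j(x)\psi'_j(x'),$$
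with $\psi_j,\psi_j'\in\mathcal L$ and $\sum_j|s_j|\le C$. The hypothesis on $U_n$ gives
$$\|D\|_{L^2(P_n\otimes P_n)}^2\le\frac Cn\sup_{t,t'\in T(\mathcal L)}|t^\top(\hat{\mathbf K}-\mathbf F_{\theta^*}\mathbf F_{\theta^*}^\top)t'|+o_p(1).$$
The right side is $o_p(1)$, by Lemma 1 and $\|\mathbf S-\mathbf F_{\theta^*}\|_F=o_p(\sqrt n)$. Apply Lemma A4(c) first to $x\mapsto D(x,\cdot)\in L^2(P)$, and then to $x'\mapsto D(\cdot,x')\in L^2(P_n)$. This yields
$$\|D\|_{L^2(P\otimes P)}^2\le4\|D\|_{L^2(P_n\otimes P_n)}^2+Ct_n(1+\kappa_n^2)=o_p(1).$$

It remains to pass from kernels to functions, uniformly in $q$. Define $F,F_*:\mathbb R^q\to L^2(P)$ by $Fy=\langle y,f_{\hat\theta}\rangle$ and $F_*y=\langle y,f^*\rangle$. By (A1) and (A3), both have trace norm at most $C$. So do $R=(FF^\top)^{1/2}$ and $R_*=(F_*F_*^\top)^{1/2}$.

The operator $R^2-R_*^2$ has kernel $D$. Operator monotonicity of the square root gives $\|R-R_*\|_{\rm op}\le\|R^2-R_*^2\|_{\rm op}^{1/2}=o_p(1)$. By polar decomposition, $\|F_*^\top F\|_{\rm tr}=\|R_*R\|_{\rm tr}\ge\mathrm{tr}(R_*R)$. Therefore, minimizing over orthogonal $O$,
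$$\min_O\|Of_{\hat\theta}-f^*\|^2=\mathrm{tr}R^2+\mathrm{tr}R_*^2-2\|F_*^\top F\|_{\rm tr}\le\mathrm{tr}(R-R_*)^2\le\|R-R_*\|_{\rm op}\|R-R_*\|_{\rm tr}=o_p(1).$$
The network $Of_{\hat\theta}$ has its parameter in $\Theta$ and has the same feature matrices as $\hat\theta$.

**Features.** In both cases, Assumption 2 gives a representative with $\max_{l\in\mathcal I}\|\hat A_l-A_l^*\|_{\rm op}=o_p(1)$. The remaining claims follow from Weyl's inequality and the Davis–Kahan theorem, as in Kim et al. (2026). ∎

### A.4 Proof of Theorem 2

**Step 1: eliminating the output layer.** Let $\mathbf C=I_n-\mathbf 1\mathbf 1^\top/n$. Define four bilinear forms, all unaffected by adding constants to their arguments:
$$\Gamma(\psi,\psi')=\mathrm{Cov}(\psi,\psi'),\qquad M(\psi,\psi')=\langle\mathrm{Cov}(f^*,\psi),\mathrm{Cov}(f^*,\psi')\rangle,$$
$$\hat\Gamma(\psi,\psi')=n^{-1}\boldsymbol\psi^\top\mathbf C\boldsymbol\psi',\qquad \hat M(\psi,\psi')=n^{-2}\boldsymbol\psi^\top\mathbf C\hat{\mathbf K}\mathbf C\boldsymbol\psi'.$$
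Let $\vartheta$ denote the parameters of the hidden layers. We use the same four letters for the matrices of these forms on the functions $v_{h,j}$. Put $\Phi(\Gamma,M)=\mathrm{tr}\{(\Gamma+\mu I)^{-1}M\}$.

Let $\bar J_n(\vartheta)$ and $\bar J(\vartheta)$ be the minima of the criteria (3) over $(W_{h+1},b_{h+1})$. These are ridge regressions, and solving them gives
$$\bar J(\vartheta)=\|f^*-Pf^*\|^2-\Phi(\Gamma,M)+\mu\sum_{l\le h}\sum_j\omega_{l,j}\lambda_j(A_l),$$
$$\bar J_n(\vartheta)=n^{-1}\|\mathbf C\mathbf Y\|_F^2-\Phi(\hat\Gamma,\hat M)+\mu\sum_{l\le h}\sum_j\omega_{l,j}\lambda_j(A_l).$$
Set $H(\vartheta)=\Phi(\hat\Gamma,\hat M)-\Phi(\Gamma,M)$. For every admissible $\vartheta$,
$$\bar J(\hat\vartheta)-\bar J(\vartheta)\le H(\hat\vartheta)-H(\vartheta)+\eta_n. \tag{A4}$$

**Step 2: width-free bounds on $H$.** Let $\Xi(\mathcal F)$ be the supremum of $|\hat\Gamma-\Gamma|+|\hat M-M|$ over $\mathcal F\times\mathcal F$, for $\mathcal F=\mathcal L$ or $\mathcal D$. By (F1), $\mathbf CT(\mathcal F)$ is small. Lemma 1 therefore lets us replace $\hat{\mathbf K}$ by $\mathbf S\mathbf S^\top$ in $\hat M$, with uniform error $O_p(\epsilon_n)$. Moreover,
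$$n^{-1}\mathbf S^\top\mathbf C\boldsymbol\psi=P_n(f^*\psi)-P_nf^*\,P_n\psi .$$
Both classes contain $1$ and are bounded in $L^2(P)$. Lemmas A4 and A5 thus give $\Xi(\mathcal L)=o_p(1)$ and, in the setting of part (ii), $\Xi(\mathcal D)=O_p(\epsilon_n)$.

Use the matrix norm $\|B\|_\circ=\|B\|_F+|\mathrm{tr}B|$. If $|B_{jm}|\le s\rho_j\rho'_m$ for all $j,m$, then $\|B\|_\circ\le2s|\rho||\rho'|$. By Lemma A2, uniformly in $\vartheta$,
$$\|\Gamma\|_\circ+\|M\|_\circ\le C,\qquad \|\hat\Gamma-\Gamma\|_\circ+\|\hat M-M\|_\circ\le C\,\Xi(\mathcal L).$$
Write $\Phi(\Gamma,M)=\mu^{-1}\mathrm{tr}M+\langle Q(\Gamma),M\rangle$, where $Q(\Gamma)=(\Gamma+\mu I)^{-1}-\mu^{-1}I$. We have $Q(0)=0$, and the resolvent identity gives $\|Q(\Gamma)-Q(\Gamma')\|_F\le\mu^{-2}\|\Gamma-\Gamma'\|_F$ for $\Gamma,\Gamma'\succeq0$. So $\Phi$ is Lipschitz on $\|\cdot\|_\circ$-bounded sets, with a constant independent of the matrix size. Hence
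$$\sup_\vartheta|H(\vartheta)|=o_p(1),\qquad\text{and by (A4),}\qquad \bar J(\hat\vartheta)\le\inf J+o_p(1). \tag{A5}$$

In the setting of part (ii), differentiate in a unit direction $(\dot b_1,\dot W_1)$. Then $\dot\Gamma_{jm}=\Gamma(\dot v_{h,j},v_{h,m})+\Gamma(v_{h,j},\dot v_{h,m})$, and likewise for the other three forms. By Lemma A5(b), the matrices $\Gamma,M,\dot\Gamma,\dot M$ are bounded in $\|\cdot\|_\circ$, and each is within $C\,\Xi(\mathcal D)$ of its empirical version. The derivative of $\Phi$ is
$$\Phi(\Gamma,\dot M)-\mathrm{tr}\{(\Gamma+\mu I)^{-1}\dot\Gamma(\Gamma+\mu I)^{-1}M\}.$$
It too is Lipschitz on bounded sets, by the resolvent identity and the bound $|\mathrm{tr}(B_1B_2B_3B_4)|\le\|B_1\|_{\rm op}\|B_2\|_F\|B_3\|_{\rm op}\|B_4\|_F$. The admissible set is convex. Integrating along segments therefore gives, uniformly over admissible $\vartheta,\vartheta'$ that differ only in the first layer,
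$$|H(\vartheta)-H(\vartheta')|\le O_p(\epsilon_n)\,\|(b_1,W_1)-(b_1',W_1')\|_F. \tag{A6}$$

**Step 3: freezing the irrelevant directions.** Let $\delta=\|\hat W_1(I-\Pi)\|_F$. Let $X'$ be a fresh copy of $X$, and write $\mathbb E'$ for the expectation over $X'$. Obtain $\vartheta'$ from $\hat\vartheta$ by replacing the first layer with
$$W_1'=\hat W_1\Pi,\qquad b_1'=\hat b_1+\hat W_1(I-\Pi)X'.$$
This parameter is admissible, and its expected distance from $\hat\vartheta$ is at most $C\delta$. Since $W_1'W_1'^\top\preceq\hat W_1\hat W_1^\top$, no eigenvalue of $A_1$ increases, while their sum falls by $\delta^2$. The penalty thus falls by at least $\delta^2$.

Let $f$ be the network with hidden layers $\hat\vartheta$ and the output layer that attains $\bar J(\hat\vartheta)$. With the same output layer, $\vartheta'$ computes $x\mapsto f(\Pi x+(I-\Pi)X')$. By Assumption 3(i), $\Pi X+(I-\Pi)X'$ has law $P$, and $f^*$ takes the same value there as at $X$. So the squared error of the new network, averaged over $X'$, equals $\|f-f^*\|^2$. Consequently
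$$\mathbb E'\bar J(\vartheta')\le\bar J(\hat\vartheta)-\mu\delta^2 .$$
Averaging (A4) over $X'$ gives
$$\mu\delta^2\le\mathbb E'|H(\hat\vartheta)-H(\vartheta')|+\eta_n .$$
By (A5), $\delta=o_p(1)$. In the setting of part (ii), (A6) gives $\mu\delta^2\le O_p(\epsilon_n)\delta+O_p(\epsilon_n^2)$, so $\delta=O_p(\epsilon_n)$.

**Step 4: the eigengap, and parts (i) and (ii).** By (A5) and Assumption 3(iii), $\bar J(\hat\vartheta)\le\beta/2$ with probability tending to one. On that event $\|f-f^*\|^2\le\beta/2$, and the output weights of $f$ have squared Frobenius norm at most $\beta/(2\mu)$. For a unit vector $u$ in the range of $\Pi$,
$$|f(x)-f(x-uu^\top x)|\le\sqrt{\beta/(2\mu)}\,\Lambda^hr^{h-1}|\hat W_1u|\,|\langle u,x\rangle| .$$
Assumption 3(ii) then gives $\sqrt\beta\le\sqrt{\beta/2}+C\sqrt\beta\,|\hat W_1u|$. Thus $|\hat W_1u|^2\ge c$ for all unit vectors in a $k$-dimensional subspace, and $\lambda_k(\hat A_1)\ge c$.

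Since $\mathrm{tr}\{(I-\Pi)\hat A_1\}=\delta^2$, Ky Fan's principle gives $\sum_{j>k}\lambda_j(\hat A_1)\le\delta^2$. Also $\hat A_1\succeq c\hat\Pi$, so
$$\|\hat\Pi-\Pi\|_F^2=2\,\mathrm{tr}\{(I-\Pi)\hat\Pi\}\le2\delta^2/c .$$
With Step 3, this proves (i) and (ii).

**Step 5: part (iii).** The proof of (A5) did not use Assumption 3, and $H$ does not depend on $\omega$. Hence there is a deterministic sequence $u_n\downarrow0$ such that, with probability tending to one, both $\hat\vartheta$ and $\vartheta^\dagger$ minimize $\bar J$ to within $u_n^2$.

Fix $(l,j)$ and condition on all the other coefficients. Let $V(t)$ be the infimum of $\bar J$ when $\omega_{l,j}=t$, for $t\in\mathbb R$. As an infimum of affine functions with slopes in $[0,\mu r^2]$, $V$ is concave with slopes in the same interval. If $\vartheta$ is $u^2$-optimal at $t$, then
$$V(t\pm u)\le V(t)+u^2\pm u\mu\lambda_j(A_l(\vartheta)).$$
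So $\mu\lambda_j(A_l(\vartheta))$ lies in an interval, the same for all such $\vartheta$, of length
$$\{2V(t)-V(t+u)-V(t-u)\}/u+2u .$$
The expression in braces equals $\int(u-|s-t|)_+\,d(-V')(s)$. It is nonnegative, and its integral over $t\in\mathbb R$ is at most $u^2\mu r^2$. For $t$ uniform on $[1,\omega_0]$, the expected length is therefore at most $u\{\mu r^2/(\omega_0-1)+2\}$.

Taking $u=u_n$ shows that $\lambda_j(\hat A_l)-\lambda_j(A_l^\dagger)=o_p(1)$ for each fixed $(l,j)$. For $j>m$, both eigenvalues lie in $[0,r^2/m]$. Let $n\to\infty$ and then $m\to\infty$. ∎

### A.5 Proof of Theorem 3

**Identifiability.** The feature matrices in $\Theta_0$ are determined by $vv^\top$ and $|a|^2$. If Assumption 2 failed, there would be pairs $(a,v),(a',v')$ whose functions become close in $L^2(P)$ while these quantities stay apart.

The projection of $X$ onto a plane containing $v$ and $v'$ is log-concave, with covariance $I_2$ or $I_2/12$. Its density is therefore bounded below by an absolute constant on a fixed disc about the origin (Lovász and Vempala, 2007, Theorem 5.14). Choose coordinates in this plane, embed the span of $a,a'$ isometrically in $\mathbb R^2$, and pass to a convergent subsequence. In the limit, $a\varphi(\langle v,x\rangle)=a'\varphi(\langle v',x\rangle)$ on the disc.

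This function is nonconstant, but it is invariant along both $v^\perp$ and $v'^\perp$. Hence $v'=\pm v$. Comparing $L^2$ norms on the disc gives $|a|=|a'|$, a contradiction.

**Lower bound.** By a volume argument, the unit ball of $\mathbb R^{p-1}$ contains a $1/16$-separated set of at least $16^{p-1}$ points $w$. For $0<t\le1/2$, consider the unit vectors $v=(\sqrt{1-t^2|w|^2},tw)$. Any two distinct ones have a positive inner product and satisfy
$$|v-v'|\le3t,\qquad \|vv^\top-v'v'^\top\|_{\rm op}\ge|v-v'|/\sqrt2\ge t/23 .$$

Let $Q_v$ be the law of the data when $a\sim N(0,I_q/q)$. Since $\varphi$ is $1$-Lipschitz, convexity of the Kullback–Leibler divergence gives
$$\mathrm{KL}(Q_v,Q_{v'})\le n|v-v'|^2/(2\sigma^2).$$

For a second bound, let $\phi_v=(\varphi(\langle v,X_i\rangle))_{i\le n}$. Given the inputs, the $q$ columns of $\mathbf Y$ are independent $N(0,\Sigma_v)$, where $\Sigma_v=\sigma^2I+\phi_v\phi_v^\top/q$. Put $D=\Sigma_v-\Sigma_{v'}$. The sum of the conditional divergences in the two directions is
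$$\frac q2\,\mathrm{tr}(\Sigma_v^{-1}D\Sigma_{v'}^{-1}D)\le\frac{q\|D\|_F^2}{2\sigma^4}\le\frac{|\phi_v+\phi_{v'}|^2\,|\phi_v-\phi_{v'}|^2}{2q\sigma^4}.$$
We have $\varphi(0)=0$, and unit projections of $X$ have bounded fourth moments. By the Cauchy–Schwarz inequality, the expectation of the last expression is at most $Cn^2|v-v'|^2/q$. Combining the two bounds,
$$\mathrm{KL}(Q_v,Q_{v'})\le Ct^2\min(n,n^2/q)\le4Ct^2p/\epsilon_n^2 .$$

Take $t=c\min(1,\epsilon_n)$, with $c$ so small that this is at most $(p-1)\log2$. Draw $v$ uniformly from the finite set. By Fano's inequality, every estimator satisfies $\|\hat A-vv^\top\|_{\rm op}\ge t/46$ with probability at least
$$1-\frac{p\log2}{(p-1)\log16}\ge\frac12 .$$

Markov's inequality gives $\mathbb P(|a|>4)\le1/16$. The Chernoff bound $\mathbb P(\chi_q^2\le qx)\le(ex)^{q/2}$ gives $\mathbb P(|a|<1/16)\le\sqrt e/16$. These two probabilities sum to less than $1/6$. Hence some $(a,v)$ in $\Theta_0$ has error probability at least $1/3$. ∎
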